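# Self-Regularization on the Simplex without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares over the probability simplex adapts to sparsity without a penalty when the design has a restricted eigenvalue bounded away from zero. We show that this property survives on large classes of designs whose columns are arbitrarily close to one another. The main result is a dimension-free inequality: up to logarithmic factors, the transport distance from an $s$-sparse probability vector to any other probability vector is at most $\sqrt s$ times a multiscale kernel distance. No separation of the atoms is assumed. As a consequence, unpenalized least squares has prediction error $\sigma^2 s/(\gamma n)$, up to logarithms, whenever the distances between columns have negative type $2+\gamma$. Every design has negative type $2$, and the factor $1/\gamma$ is necessary. For Matérn designs, the fast rate holds uniformly over all dimensions and point configurations if and only if the smoothness is at most one. A tuning-free gradient method attains these rates in a number of iterations nearly linear in $s$. Finally, nearly $sd$ random Fourier moments determine every distribution on a ball of $\mathbb R^d$ almost as accurately as its best $s$-point quantization.

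**Keywords:** simplex constraint, self-regularization, correlated design, optimal transport, maximum mean discrepancy, negative type

## 1. Introduction

Consider the linear model

$$y=Xw^*+\xi,\qquad w^*\in\Delta:=\{w\in\mathbb R^p:\ w\ge 0,\ \mathbf 1^\top w=1\},$$

where $X\in\mathbb R^{n\times p}$ has columns $X_1,\dots,X_p$ and $\xi$ is noise. The natural estimator solves

$$\min_{w\in\Delta} f(w):=\frac1{2n}\|Xw-y\|_2^2. \tag{1}$$

Although (1) has no penalty, it attains the error of a well-tuned Lasso when $w^*$ is $s$-sparse. This *self-regularization* was found for nonnegative least squares by Meinshausen (2013) and Slawski and Hein (2013), and for the simplex by Li et al. (2020). Chen et al. (2025) proved it for every $w$ with $f(w)\le f(w^*)$. They also showed that projected gradient descent reaches this accuracy at a geometric rate, and that screening out small coordinates recovers the support of an incoherent design.

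Their estimation bounds have two ingredients. The first is an inequality valid on the simplex,

$$\|w-w^*\|_1\le 2\sqrt s\,\|w-w^*\|_2. \tag{2}$$

The second is a restricted eigenvalue condition. If $X_j$ is active, the restricted eigenvalue is at most $\|X_j-X_k\|_2^2/(2n)$ for every $k\ne j$, so one nearly duplicated column makes the bounds uninformative. Such columns are unavoidable when the features are indexed by finely spaced times, sites or candidate centers.

Chen et al. (2025) report good performance under high correlation, and they attribute self-regularization to the geometry of the simplex. We ask whether that geometry can replace the restricted eigenvalue altogether.

### 1.1 Methods for correlated designs

Some assumption is needed. Under a standard complexity hypothesis, there are designs on which no polynomial-time estimator with sparse output attains the fast rate $\sigma^2s\log(p)/n$ (Zhang et al., 2014).

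Fast rates with a vanishing restricted eigenvalue are known for particular structures. These include isotonic and total variation regression (Bellec, 2018; Dalalyan et al., 2017), Gaussian designs of small treewidth (Kelner et al., 2021), and covariances with few outlying eigenvalues (Kelner et al., 2023). Koltchinskii and Minsker (2014) treat designs given by stochastic processes when the signal consists of well-separated spikes. None of these results covers, for example, the covariance $\exp(-\|a_j-a_k\|_2)$ for arbitrary points $a_j$ in arbitrary dimension and an arbitrary support.

### 1.2 Methods for sparse measures

When column $j$ has a location $a_j\in\mathbb R^d$, the vector $w^*$ is a measure. Stable recovery of sparse measures usually assumes a minimum separation between atoms (Candès and Fernandez-Granda, 2014; Poon et al., 2023). On the line, positivity removes this assumption for noiseless data (Schiebinger et al., 2018), and stability is studied by Denoyelle et al. (2017) and Eftekhari et al. (2021).

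In high dimension, Gribonval et al. (2021) recover $s$ separated cluster centers from about $s^2d$ random Fourier moments. Belhadji and Gribonval (2024) examine the obstacles to reaching the parameter count $sd$. Indyk and Price (2011) and Backurs et al. (2016) obtain sparse recovery in transport distance with specially constructed sketches and decoders.

A common difficulty is to bound a transport distance by a kernel distance. Bounds in the opposite direction hold in general; see Colasanto et al. (2026). In the direction we need, a Hölder bound valid for all measures must have an exponent that decays with $d$ (Vayer and Gribonval, 2023).

### 1.3 Proposal and contribution

We replace the $\ell_1$ norm in (2) by a transport norm, and the $\ell_2$ norm by a multiscale kernel norm. The contribution is three-fold.

1. **A dimension-free transport inequality.** Inequality (2) remains true after this replacement, up to logarithmic factors (Theorem 3). Only one of the two measures needs to be sparse, and only approximately. Neither the dimension, nor the separation, nor the smallest weight appears.

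2. **Self-regularization without restricted eigenvalues.** We obtain fast rates, geometric convergence of a tuning-free algorithm, and support localization (Theorems 5 and 6, Corollary 7). For the fast rate it suffices that the column distances have negative type greater than two, which one eigenvalue computation verifies (Theorem 9). For Matérn designs we identify the smoothness at which self-regularization stops (Proposition 11).

3. **Recovery of measures from nearly $sd$ Fourier moments.** The guarantee is uniform over all measures, requires no separation, and applies to every measure that fits the moments (Theorem 12). The number of moments is optimal up to logarithms.

### 1.4 Outline of the paper

Section 2 introduces the transport geometry and two algorithms. Section 3 gives the general theory, and Section 4 applies it to concrete designs. Section 5 discusses what remains open. The proofs are in the appendix.

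### 1.5 Notations

We assume $n\ge3$ and $p\ge2$. Write $[p]=\{1,\dots,p\}$, $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $\|v\|_n=\|v\|_2/\sqrt n$ for $v\in\mathbb R^n$. The standard basis vectors are $e_j$. A vector $\delta\in\mathbb R^p$ is *balanced* if $\mathbf 1^\top\delta=0$.

The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on a lower bound for the exponent $\beta$ introduced below. In particular, they are absolute for $\beta\ge1/2$.

## 2. Methodology

### 2.1 Transport geometry of the simplex

Attach distinct locations $a_1,\dots,a_p\in\mathbb R^d$ to the columns, with $d$ arbitrary. The locations need not be observed, and in Section 4.1 they are constructed from the design. Fix an exponent $\beta\in(0,1]$ and a resolution $\epsilon\in(0,1/4]$. The cost of moving unit mass from $j$ to $k$ is the metric

$$\omega_{jk}=(\|a_j-a_k\|_2\wedge1)^\beta .$$

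**Definition 1** *The transport norm of a balanced vector $\delta$ is*

$$W(\delta)=\min\Big\{\sum_{j,k}\pi_{jk}\omega_{jk}:\ \pi\ge0,\ \delta=\sum_{j,k}\pi_{jk}(e_j-e_k)\Big\}=\max\big\{\psi^\top\delta:\ |\psi_j-\psi_k|\le\omega_{jk}\big\}.$$

*Its kernel norm at scale $r$ and its multiscale kernel norm are given by*

$$M_r(\delta)^2=\sum_{j,k}\delta_j\delta_k\,e^{-\|a_j-a_k\|_2^2/r^2},\qquad M(\delta)^2=\int_\epsilon^1 r^{2\beta-1}M_r(\delta)^2\,dr .$$

*For $w\in\Delta$ and nonempty $S\subset[p]$, let*

$$T(w,S)=\sum_jw_j\min_{i\in S}\omega_{ij},\qquad T_s(w)=\min_{1\le|S|\le s}T(w,S).$$

The two expressions for $W$ agree by linear programming duality. Since $\omega$ is a metric, $W(w-w')$ is also the least cost of a coupling of $w,w'\in\Delta$. The quantity $M_r$ is the maximum mean discrepancy of a Gaussian kernel. The tail $T_s(w)$ is the $s$-median cost of $w$, and it vanishes when $w$ is $s$-sparse.

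If all locations are at distance one, then $W(\delta)=\|\delta\|_1/2$ and $M(\delta)$ is a constant multiple of $\|\delta\|_2$. This is the geometry of (2).

### 2.2 Transport gradient method

Euclidean gradient steps move mass slowly between similar columns. We therefore measure the length of a step by its transport cost, in the spirit of Jordan et al. (1998).

**Algorithm 1** Transport gradient method

> **Input:** $(X,y)$ and $w^0\in\Delta$. For $t=0,1,\dots$:
>
> 1. Among matrices $\pi\ge0$ with row sums $w^t$, minimize
> $$\sum_{j,k}\pi_{jk}[\nabla f(w^t)]_k+\frac12\Big(\sum_{j,k}\pi_{jk}\|X_j-X_k\|_n\Big)^2 .$$
> 2. Let $w^{t+1}$ be the vector of column sums of the minimizer.

**Remark 2** *Each step is a convex quadratic program. Its solution sends the mass at $j$ to indices $k$ that minimize $[\nabla f(w^t)]_k+\theta\|X_j-X_k\|_n$, where the scalar $\theta$ is the total cost of the move. The algorithm has no step size and uses none of $s$, $\beta$, $\epsilon$, the noise level or the locations.*

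### 2.3 Tail screening by merging

A small coordinate need not be negligible here, because one true atom may be split among many similar columns. We therefore merge coordinates instead of discarding them, using the reverse greedy rule of Chrobak et al. (2006).

**Algorithm 2** Tail screening by merging

> **Input:** $w\in\Delta$ and the costs $\omega$. Set $S_p=[p]$.
>
> 1. For $m=p,\dots,2$, set $S_{m-1}=S_m\setminus\{i\}$, where $i\in S_m$ minimizes $T(w,S_m\setminus\{i\})$.
> 2. For each $m$, form $w^{(m)}$ by moving every $w_j$ to a nearest element of $S_m$.

When all costs are equal, the smallest coordinate is removed first, as in Chen et al. (2025).

## 3. Theoretical Properties

### 3.1 Conditions

**(C1)** $\|X_j-X_k\|_n\le\omega_{jk}$ for all $j,k$.

This is the counterpart of column normalization. A constant on the right can be removed by rescaling $(X,y)$.

**(C2)** There are $\mu\in(0,1]$ and $\tau\ge0$ such that every balanced $\delta$ satisfies

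$$\|X\delta\|_n^2\ge\mu\,M(\delta)^2-\tau\,W(\delta)^2 .$$

For equidistant locations, (C2) is the usual restricted strong convexity with a tolerance term. In general it gives no lower bound on sparse eigenvalues, since $M(e_j-e_k)\to0$ as $a_k\to a_j$.

**(C3)** The errors $\xi_i$ are independent, independent of $X$, and satisfy $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

For an integer $s\ge1$ we write

$$L=\log\frac s\epsilon,\qquad \lambda=\sigma\sqrt{\frac{10\log p}{n}},\qquad K=\frac{sL^{1+\beta}}{\mu},\qquad R=L^{\beta/2}\big\{T_s(w^*)+\epsilon^\beta\big\}.$$

Thus $K$ is an effective sparsity and $R$ is an approximation error.

### 3.2 The transport inequality

The main theorem is deterministic and involves no design.

**Theorem 3 (Transport Inequality)** *For all locations in any dimension, all $s\ge1$ and all $w,w^*\in\Delta$,*

$$W(w-w^*)\le CL^{\beta/2}\Big\{\sqrt{sL}\;M(w-w^*)+T_s(w^*)+\epsilon^\beta\|w-w^*\|_1\Big\}.$$

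The proof lifts each probability vector to a positive semidefinite operator of trace one, at every scale $r$. Sparsity becomes low rank, a property that is unaffected when atoms approach each other. The operator version of (2) then bounds the total variation distance between Gaussian smoothings of the two measures. Finally, a chaining argument along a Brownian path converts these bounds into a transport bound. Only projections of the path on directions between the $s$ centers matter, so the dimension drops out.

**Remark 4** *The resolution enters the prefactors only through $L$, so the last term can be made polynomially small at logarithmic cost. It can be deleted if $\epsilon\sqrt L\le c\min_{j\ne k}(\|a_j-a_k\|_2\wedge1)$, because $\|\delta\|_1\le2W(\delta)/\min_{j\ne k}\omega_{jk}$. In that case $\epsilon^\beta$ can also be deleted from $R$. The factor $\sqrt s$ is needed: take equidistant locations and uniform weights on two disjoint sets of size $s$.*

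### 3.3 Self-regularization, convergence and screening

Let $\eta(w)=\{f(w)-f(w^*)\}_+$. It vanishes at every minimizer of (1).

**Theorem 5 (Self-Regularization)** *Suppose that (C2) holds and $K\tau\le c$. Then, for all $w,w^*\in\Delta$,*

$$W(w-w^*)\le C\big\{\sqrt K\,\|X(w-w^*)\|_n+R\big\}. \tag{3}$$

*If (C1) and (C3) also hold, then with probability at least $1-p^{-3}$, simultaneously for all such $s$ and all $w\in\Delta$,*

$$\|X(w-w^*)\|_n^2\le C\{K\lambda^2+\lambda R+\eta(w)\},\qquad W(w-w^*)\le C\{K\lambda+R+\sqrt{K\eta(w)}\}.$$

For sparse $w^*$ and small $\epsilon$, these are the familiar prediction and $\ell_1$ rates of the Lasso, up to logarithms, with $W$ in place of the $\ell_1$ norm.

**Theorem 6 (Linear Convergence Rate)** *Under the conditions and on the event of Theorem 5, the iterates of Algorithm 1 satisfy, for all $t\ge1$,*

$$\|X(w^t-w^*)\|_n^2\le C\Big\{e^{-ct/K}+K\lambda^2+\frac{R^2}K\Big\},\qquad W(w^t-w^*)\le C\big\{\sqrt K\,e^{-ct/K}+K\lambda+R\big\}.$$

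Statistical precision is therefore reached after $O(K\log(2+1/\lambda))$ iterations, whatever the condition number of $X$.

**Corollary 7 (Support Localization)** *Let $w^*$ have support $S^*$ of size $s$. Apply Algorithm 2 to any $w\in\Delta$, and put $E=(3+2\log p)\,W(w-w^*)$. Then*

$$W(w^{(s)}-w^*)\le E\qquad\text{and}\qquad\sum_{j\in S^*}w_j^*\min_{i\in S_s}\omega_{ij}\le E .$$

*In particular, $S_s=S^*$ if $w_j^*\min_{k\ne j}\omega_{jk}>E$ for every $j\in S^*$.*

### 3.4 Random designs

The conditions pass from the population to the sample even when $p\gg n$. Only differences of pairs of features need light tails.

**Proposition 8** *Let the rows of $X$ be independent copies of $x\in\mathbb R^p$, and let $n\ge17\log p$. Suppose that, for some $\mu_0\in(0,1]$, all $j\ne k$ and all balanced $\delta$,*

$$\mathbb E\exp\{(x_j-x_k)^2/\omega_{jk}^2\}\le2,\qquad\mathbb E(x^\top\delta)^2\ge\mu_0M(\delta)^2 .$$

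*Then, with probability at least $1-3p^{-3}$, conditions (C1) and (C2) hold with $\mu=c\mu_0$ and $\tau=\log(p)\log^3(n)/n$.*

## 4. Examples and Sharpness

### 4.1 Designs with arbitrarily correlated columns

For a positive semidefinite matrix $\Sigma$, let $D_{jk}=(\Sigma_{jj}+\Sigma_{kk}-2\Sigma_{jk})^{1/2}$ be the distance between features $j$ and $k$. These distances have *negative type $q$* if

$$\sum_{j,k}\delta_j\delta_kD_{jk}^q\le0\quad\text{for all balanced }\delta .$$

Negative type $2$ always holds, since the sum then equals $-2\delta^\top\Sigma\delta$.

We also consider the Matérn correlation of smoothness $\nu>0$,

$$\kappa_\nu(u)=\int_0^\infty e^{-u^2/r^2}g_\nu(r)\,dr,\qquad g_\nu(r)=\frac{2^{1-2\nu}}{\Gamma(\nu)}\,r^{2\nu-1}e^{-r^2/4}.$$

For example, $\kappa_{1/2}(u)=e^{-u}$.

**Theorem 9 (Fast Rate without Restricted Eigenvalues)** *Let $w^*$ be $s$-sparse, let (C3) hold with $\sigma>0$, and put $\Lambda=\log(4s+sn/\sigma^2)$. Assume one of the following.*

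*(a) The distances satisfy $0<D_{jk}\le1$ for $j\neq k$ and have negative type $2+\gamma$, where $0<\gamma\le2$. In this case put $F=\Lambda^2/\gamma$.*

*(b) $\Sigma_{jk}=\kappa_\nu(\|a_j-a_k\|_2)$, where $0<\nu\le1$ and the $a_j$ are arbitrary distinct points in any dimension. In this case put $F=\Lambda^3$.*

*Suppose either that $X^\top X/n=\Sigma$, or that the rows of $X$ are independent $N(0,\Sigma)$ and $n\ge CFs\log(p)\log^3n$. Then, with probability at least $1-4p^{-3}$, every $w\in\Delta$ with $f(w)\le f(w^*)$ satisfies*

$$\|X(w-w^*)\|_n^2\le CF\,\frac{\sigma^2s\log p}{n}.$$

*The constants are absolute in (a) and depend only on $\nu$ in (b).*

Case (b) includes $\Sigma_{jk}=\varrho^{|j-k|}$, the autoregressive family used in the simulations of Chen et al. (2025), with a bound that is uniform over $\varrho\in(0,1)$.

**Remark 10** *Case (a) is compatible with essentially any pattern of pairwise distances. Take any covariance whose distances lie in $[1/n,1]$, and let $\beta=1-1/(100\log n)$. By Schoenberg (1938), the numbers $D_{jk}^\beta$ are the distances of another covariance. They are within two percent of $D_{jk}$, and they satisfy (a) with $\gamma\ge1/(50\log n)$.*

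The dependence on $\gamma$ and the restriction $\nu\le1$ are both sharp, already for a single atom.

**Proposition 11** *Let $\xi\sim N(0,I_n)$, and let $\widehat w$ minimize (1).*

*(a) For $0<\gamma\le1$ and $n\ge4/\gamma^2$, there are a fixed design satisfying Theorem 9(a) and a 1-sparse $w^*$ such that*
$$\mathbb E\|X(\widehat w-w^*)\|_n^2\ge\frac1{256\,\gamma n}.$$

*(b) Let $\nu>1$, and take $b\in(1,2)$ with $b\le\nu$. For all large $n$, there are a fixed Matérn design of smoothness $\nu$ with $p\le n$ and a 1-sparse $w^*$ such that*
$$\mathbb E\|X(\widehat w-w^*)\|_n^2\ge c_{\nu,b}\,n^{-b/(2b-1)}.$$

Since $b/(2b-1)<1$, the loss in (b) is polynomial in $n$.

### 4.2 Random Fourier designs

Let $\mathbb B\subset\mathbb R^d$ be a ball of diameter one. For $i\in[n]$, draw independently $\zeta_i\sim N(0,I_d)$, a uniform phase $b_i\in[0,2\pi]$, and a scale $r_i$ with $\log r_i$ uniform on $[\log\epsilon,0]$. For a probability measure $P$ on $\mathbb B$, define

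$$\Phi(P)_i=\frac{r_i}3\int\cos\big(\sqrt2\,\zeta_i^\top a/r_i+b_i\big)\,dP(a).$$

These are random Fourier features (Rahimi and Recht, 2007) drawn at many scales. Let $W_1$ be the Wasserstein distance, and let $T_s(P)$ be the least $W_1$ distance from $P$ to a probability measure on $\mathbb B$ with at most $s$ atoms.

**Theorem 12 (Recovery without Separation)** *If $n\ge CsdL^4\log^3n$, then with probability at least $1-4\epsilon^{3d}$, all probability measures $P,P^*$ on $\mathbb B$ satisfy*

$$W_1(P,P^*)\le C\sqrt L\;T_s(P^*)+C\sqrt s\,L^{3/2}\big\{\|\Phi(P)-\Phi(P^*)\|_n+\epsilon\big\}.$$

Decoding is thus a convex feasibility problem that does not involve $s$. If $\Phi(P)=\Phi(P^*)$, optimal $s$-median centers for $P$ have cost at most $T_s(P^*)+2W_1(P,P^*)$ under $P^*$. They are therefore $O(\sqrt L)$-optimal, up to the resolution term.

**Remark 13** *At least $sd$ moments are needed. For any $n<sd$ continuous features, there are two $s$-atomic probability measures with equal moments and $W_1$ distance at least $1/(4s^2)$. For $\epsilon=cs^{-3}$, this is incompatible with the conclusion of Theorem 12.*

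## 5. Conclusion and Discussion

Self-regularization does not require the coordinates of $w^*$ to be individually estimable. It is enough that the design sees differences between measures at every scale. Positivity then turns a kernel bound into a transport bound, and the usual statistical and computational consequences of sparsity follow.

Several questions are not settled here. The logarithmic factors have not been optimized, and we do not know whether the factor $\sqrt L$ in Theorem 12 is necessary. That theorem concerns medians rather than means. It also uses frequencies up to the target resolution, so it makes no claim below that resolution. Algorithm 1 is polynomial in the number of columns, but discretizing a ball requires exponentially many columns in $d$. Finally, Corollary 7 places the true support on the screening path without giving a rule for selecting it.

## Appendix A. Technical Proofs

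Two lemmas are stated and proved in Section A.9.

### A.1 Proof of Theorem 3

Multiscale bounds on transport costs usually rely on nested partitions (see Weed and Bach, 2019). We use Gaussian perturbations instead.

Let $\delta=w-w^*$, and let $S$ attain $T_s(w^*)$. Put

$$\rho_j=\min_{i\in S}\|a_j-a_i\|_2,\qquad\bar\rho_j=\rho_j\wedge\sqrt L,\qquad\Theta_r=\sqrt s\,M_r(\delta)+\sum_jw_j^*\big(1\wedge\rho_j^2/r^2\big).$$

Let $\Xi$ be the right side of the theorem without the constant $C$. Note that $L\ge\log4>1$.

**Step 1: choice of scales.** Let $J=\lfloor\log_2(1/\epsilon)\rfloor$. For $k\in[J]$, choose $r_k\in[2^{-k},2^{1-k}]$ to minimize $r^\beta M_r(\delta)$ on that interval, and set $h_k=r_k\sqrt L$. Then

$$h_1\ge\sqrt L/2,\qquad h_{k+1}\le h_k\le4h_{k+1},\qquad h_J\le4\epsilon\sqrt L,\qquad\sum_kh_k^\beta\le CL^{\beta/2}.$$

Each interval has measure $\log2$ under $dr/r$, so $\sum_kr_k^{2\beta}M_{r_k}(\delta)^2\le M(\delta)^2/\log2$. By the Cauchy–Schwarz inequality,

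$$\sum_kr_k^\beta M_{r_k}(\delta)\le C\sqrt L\,M(\delta).$$

Summing geometric series separately over $r_k\le\rho$ and $r_k>\rho$ gives $\sum_kr_k^\beta(1\wedge\rho^2/r_k^2)\le C(\rho\wedge1)^\beta$. Hence

$$\sum_kh_k^\beta\,\Theta_{r_k}\le C\,\Xi. \tag{4}$$

**Step 2: mass far from $S$.** We claim that

$$\bar\rho_j^\beta\le(2h_J)^\beta+\sum_k(8h_k)^\beta\,\mathbf 1\{\rho_j\ge2h_k\}.$$

This is clear if $\rho_j<2h_J$. Otherwise, take the smallest $k$ with $\rho_j\ge2h_k$. If $k=1$, then $\bar\rho_j\le\sqrt L\le2h_1$. If $k>1$, then $\rho_j<2h_{k-1}\le8h_k$. This proves the claim.

Multiply the claim by $(\delta_j)_+\le w_j$ and sum over $j$. Lemma 14(II) and (4) give $\sum_j(\delta_j)_+\bar\rho_j^\beta\le C\Xi$. For the negative part, use $(-\delta_j)_+\le w_j^*$ and $\bar\rho_j\le\sqrt L\,(\rho_j\wedge1)$. Together,

$$\sum_j|\delta_j|\,\bar\rho_j^\beta\le C\,\Xi. \tag{5}$$

**Step 3: a random chain of centers.** Let $(B_t)$ be standard Brownian motion in $\mathbb R^d$. Under the law $\mathbb P_j$, set $N_k=B_{r_k^2/4}$ and $Z_k=a_j+N_k$. Let $I_k\in S$ index the center nearest to $Z_k$, with ties broken by the smallest index.

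Fix $i\in S$ with $\|a_j-a_i\|_2=\rho_j$, and consider the event

$$G_j=\big\{N_k^\top(a_m-a_i)\le h_k\|a_m-a_i\|_2\ \text{ for all }m\in S,\ k\in[J]\big\}.$$

Each threshold is $2\sqrt L$ standard deviations, so $\mathbb P_j(G_j^c)\le sJe^{-2L}\le\epsilon$.

For $m=I_k$ we have $\|Z_k-a_m\|_2\le\|Z_k-a_i\|_2$. On $G_j$, this implies

$$\|a_j-a_m\|_2^2-\rho_j^2\le2N_k^\top(a_m-a_i)\le2h_k\big(\|a_j-a_m\|_2+\rho_j\big).$$

Consequently, on $G_j$,

$$\|a_j-a_{I_k}\|_2\le\rho_j+2h_k\qquad\text{for all }k\in[J]. \tag{6}$$

**Step 4: approximation of a test function.** Let $\psi$ attain the maximum in Definition 1. Since $\delta$ is balanced and $\omega_{jk}\le1$, we may shift $\psi$ so that $\|\psi\|_\infty\le1$.

Set $V_1=\psi_{I_1}$ and $V_k=\psi_{I_k}-\psi_{I_{k-1}}$ for $k\ge2$. Let $\bar V_k$ be $V_k$ clipped to $[-(12h_k)^\beta,(12h_k)^\beta]$, and define $\widetilde\psi_j=\mathbb E_j\sum_k\bar V_k$. We show that

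$$|\widetilde\psi_j-\psi_j|\le C\big(\bar\rho_j^\beta+L^{\beta/2}\epsilon^\beta\big). \tag{7}$$

Let $k_0$ be the largest $k$ with $h_k\ge\rho_j$, and let $k_0=1$ if there is none. We always have $\bar V_1=V_1$. On $G_j$, for $2\le k\le k_0$, inequality (6) gives

$$\|a_{I_k}-a_{I_{k-1}}\|_2\le2\rho_j+2h_k+2h_{k-1}\le12h_k ,$$

so $\bar V_k=V_k$. The first $k_0$ terms therefore sum to $\psi_{I_{k_0}}$.

The remaining terms have $h_k<\rho_j$, and their absolute values sum to at most $C\rho_j^\beta$. Also $h_{k_0}\le\max(4\rho_j,h_J)$. Using (6) once more, we obtain on $G_j$

$$\Big|\sum_k\bar V_k-\psi_j\Big|\le C(\rho_j^\beta+h_J^\beta).$$

The left side never exceeds $CL^{\beta/2}$. This allows us to replace $\rho_j$ by $\bar\rho_j$, and it bounds the contribution of $G_j^c$ by $CL^{\beta/2}\epsilon$. Thus (7) holds.

**Step 5: conclusion.** Under $\mathbb P_j$, the point $Z_k$ has density $\varphi_{r_k}(\cdot-a_j)$, where $\varphi_r$ is the $N(0,r^2I_d/4)$ density. For $k\geq 2$, the increment $Z_{k-1}-Z_k$ is independent of $Z_k$, and its law does not depend on $j$. Hence there are functions $\chi_k$, not depending on $j$, such that

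$$\mathbb E_j\bar V_k=\int\chi_k(z)\,\varphi_{r_k}(z-a_j)\,dz,\qquad|\chi_k|\le(12h_k)^\beta .$$

Lemma 14(I) and (4) yield $\widetilde\psi^\top\delta\le2\sum_k(12h_k)^\beta\Theta_{r_k}\le C\Xi$. By (5) and (7), also $|(\psi-\widetilde\psi)^\top\delta|\le C\Xi$. Therefore $W(\delta)=\psi^\top\delta\le C\Xi$. ∎

### A.2 Proof of Theorem 5

Let $\delta=w-w^*$. By (C2), $\sqrt\mu\,M(\delta)\le\|X\delta\|_n+\sqrt\tau\,W(\delta)$. Theorem 3 and $\|\delta\|_1\le2$ then give

$$W(\delta)\le C\big\{\sqrt K\|X\delta\|_n+\sqrt{K\tau}\,W(\delta)+R\big\}.$$

For small $K\tau$, the middle term can be moved to the left side. This proves (3).

Let $\psi=X^\top\xi/n$. By (C1) and (C3), for each $j\ne k$,

$$\mathbb P(\psi_j-\psi_k>\lambda\omega_{jk})\le p^{-5}.$$

With probability at least $1-p^{-3}$, none of these events occurs, and then $\psi^\top\delta\le\lambda W(\delta)$ for every balanced $\delta$. Since $f(w)-f(w^*)=\frac12\|X\delta\|_n^2-\psi^\top\delta$, inequality (3) implies

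$$\|X\delta\|_n^2\le2\eta(w)+2\lambda W(\delta)\le2\eta(w)+\tfrac12\|X\delta\|_n^2+C(K\lambda^2+\lambda R).$$

This is the prediction bound. Substituting it into (3) and using $2\sqrt{K\lambda R}\le K\lambda+R$ gives the transport bound. ∎

### A.3 Proof of Theorem 6

Suppose that $\pi\ge0$ has row sums $w^t$ and column sums $w$. The triangle inequality gives $\|X(w-w^t)\|_n\le\sum\pi_{jk}\|X_j-X_k\|_n$, and so

$$f(w)\le f(w^t)+\nabla f(w^t)^\top(w-w^t)+\frac12\Big(\sum\pi_{jk}\|X_j-X_k\|_n\Big)^2 .$$

Algorithm 1 minimizes the right side. Compare its choice with $(1-\alpha)\operatorname{diag}(w^t)+\alpha\pi^*$, where $\pi^*$ is an $\omega$-optimal coupling of $w^t$ and $w^*$. By convexity and (C1), for every $\alpha\in[0,1]$,

$$\eta(w^{t+1})\le(1-\alpha)\eta(w^t)+\frac{\alpha^2}2W(w^t-w^*)^2 .$$

The choice $\alpha=1$ gives $\eta(w^1)\le1/2$.

Put $U=K\lambda^2+R^2/K$. By Theorem 5, $W(w^t-w^*)^2\le C_1K\{\eta(w^t)+U\}$ for some constant $C_1\ge1$. Since $K\ge1$, we may take $\alpha=1/(C_1K)$, which gives

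$$\eta(w^{t+1})\le(1-\alpha/2)\,\eta(w^t)+\alpha U/2 .$$

Thus $\eta(w^t)\le e^{-\alpha t/2}+U$ for $t\ge1$. Insert this into Theorem 5 and use $2\lambda R\le U$. ∎

### A.4 Proof of Corollary 7

We repeat the argument of Chrobak et al. (2006). Fix $m>s$. Choose $Q\subset S_m$ of size $s$ that contains a nearest point of $S_m$ to each element of $S^*$. Two triangle inequalities give

$$T(w,Q)\le T(w,S_m)+2T(w,S^*).$$

Deleting $i\in S_m\setminus Q$ affects a point $j$ only if $i$ is its unique nearest center, and the new distance is at most the distance from $j$ to $Q$. Hence

$$\sum_{i\in S_m\setminus Q}\big\{T(w,S_m\setminus\{i\})-T(w,S_m)\big\}\le2T(w,S^*).$$

The greedy deletion therefore costs at most $2T(w,S^*)/(m-s)$. Summing over $m$,

$$W(w^{(s)}-w)\le T(w,S_s)\le2(1+\log p)\,T(w,S^*).$$

The distance to any set is an admissible test function in Definition 1. Thus $T(w,S^*)\le W(w-w^*)$ and $T(w^*,S_s)\le W(w^{(s)}-w^*)$, which proves both inequalities. Under the last assumption, the second inequality forces $S^*\subset S_s$, and the two sets have the same size. ∎

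### A.5 Proof of Proposition 8

Let $\Psi$ consist of the functions $x\mapsto(x_j-x_k)/\omega_{jk}$ for $j\ne k$. For each of them, Markov's inequality bounds the probability that its empirical second moment exceeds one by $(2/e)^n$. Since $n\ge17\log p$, condition (C1) fails with probability at most $p^{-3}$.

For balanced $\delta\ne0$, Definition 1 shows that $x\mapsto x^\top\delta/W(\delta)$ lies in the convex hull of $\Psi$. On the event of Lemma 15, therefore,

$$\mu_0M(\delta)^2\le\mathbb E(x^\top\delta)^2\le C\big\{\|X\delta\|_n^2+\tau W(\delta)^2\big\}.$$

This is (C2). ∎

### A.6 Proof of Theorem 9

For $0<\beta<1$ and $u\ge0$, a change of variables gives

$$\int_0^\infty(1-e^{-u^2/r^2})\,r^{2\beta-1}dr=\frac{\Gamma(1-\beta)}{2\beta}\,u^{2\beta},\qquad\text{where }\ \Gamma(1-\beta)\le\frac1{1-\beta}. \tag{8}$$

Choose $\epsilon=(\lambda\wedge e^{-1})^{2/\nu}$, reading $\nu=1$ in case (a). Then $L\le C\Lambda$. In each case we shall find $\beta<1$, $A\ge1$ and $\mu_1\le1$ such that, for all balanced $\delta$,

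$$\epsilon^\beta\le\lambda,\qquad D_{jk}\le A\omega_{jk},\qquad\delta^\top\Sigma\delta\ge\mu_1M(\delta)^2,\qquad\frac{A^2}{\mu_1}\le\frac C{1-\beta}. \tag{9}$$

**Case (a).** By Schoenberg's criterion, a symmetric matrix with zero diagonal whose quadratic form is nonpositive on balanced vectors is a matrix of squared Euclidean distances. Hence there are points with $\|a_j-a_k\|_2^2=D_{jk}^{2+\gamma}$. Take $\beta=2/(2+\gamma)\ge1/2$, so that $\omega_{jk}=D_{jk}$. By (8),

$$\delta^\top\Sigma\delta=-\frac12\sum_{j,k}\delta_j\delta_k\|a_j-a_k\|_2^{2\beta}=\frac\beta{\Gamma(1-\beta)}\int_0^\infty r^{2\beta-1}M_r(\delta)^2dr .$$

Thus (9) holds with $A=1$ and $\mu_1=\beta(1-\beta)$. Here $1/(1-\beta)\le4/\gamma$.

**Case (b).** Take $\beta=\nu$ if $\nu<1$, and $\beta=1-1/\log(1/\epsilon)\ge1/2$ if $\nu=1$. In both situations,

$$g_\nu(r)\le Cr^{2\beta-1}\ \text{ on }(0,\infty),\qquad g_\nu(r)\ge cr^{2\beta-1}\ \text{ on }[\epsilon,1].$$

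For $\nu=1$, the lower bound uses $\epsilon^{2-2\beta}=e^{-2}$. Since $\delta^\top\Sigma\delta=\int M_r(\delta)^2g_\nu(r)\,dr$, we may take $\mu_1=c$. The upper bound, (8) and $D_{jk}^2\le2$ allow $A^2=C/(1-\beta)$. Here $1/(1-\beta)\le CL$.

**Both cases.** Divide $(X,y)$ by $2A$, which replaces $\lambda$ by $\lambda'=\lambda/(2A)$. For a fixed design, (C1) and (C2) now hold with $\mu=c\mu_1/A^2$ and $\tau=0$. For a Gaussian design, the normalized increments have variance at most $1/4$, so Proposition 8 applies.

By (9), $K\le CsL^2/(1-\beta)\le CFs$, and the sample size assumption gives $K\tau\le c$. Moreover, $R\le\sqrt L\,\lambda\le CK\lambda'$. Theorem 5 bounds the rescaled prediction error by $CK\lambda'^2$. Multiplying by $4A^2$ proves the claim. ∎

### A.7 Proof of Proposition 11

In both parts we use the $p=2m+1$ locations $0$ and $\pm\theta e_j$, $j\in[m]$, and put all the mass of $w^*$ at $0$. Denote the corresponding columns of $X/\sqrt n$ by $z_0$ and $z_{\pm j}$. Set

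$$u_j=\frac{z_j-z_{-j}}2,\qquad v_j=\frac{z_j+z_{-j}}2-z_0,\qquad\bar v=\frac1m\sum_jv_j .$$

Column distances will depend only on the distances between locations. By reflection symmetry, the $u_j$ are then orthogonal to each other and to $\bar v$, and they have a common norm $\alpha$. We first show that

$$\|v_j\|_2^2\le\alpha^2/m\ \text{ for all }j\quad\text{and}\quad m\le\alpha\sqrt n\quad\Longrightarrow\quad\mathbb E\|X(\widehat w-w^*)\|_n^2\ge\frac m{128\,n}. \tag{10}$$

Let $t=m/(4\alpha\sqrt n)\le1$. Form $w$ from $w^*$ by moving mass $t/m$ to $\operatorname{sign}(\xi^\top u_j)\,\theta e_j$ for each $j$. Then

$$2\,\mathbb E\{f(w^*)-f(w)\}=\frac{2\sqrt{2/\pi}\;t\alpha}{\sqrt n}-t^2\Big(\frac{\alpha^2}m+\|\bar v\|_2^2\Big)\ge\frac{3m}{8n}-\frac m{8n}=\frac m{4n}.$$

The same lower bound holds for the minimizer $\widehat w$. On the other hand, $X(\widehat w-w^*)$ lies in a fixed subspace of dimension at most $2m$. By the Cauchy–Schwarz inequality,

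$$2\,\mathbb E\{f(w^*)-f(\widehat w)\}\le2\sqrt{2m/n}\,\big(\mathbb E\|X(\widehat w-w^*)\|_n^2\big)^{1/2}.$$

This proves (10).

**Part (a).** Take $\theta=1/2$, $\beta=2/(2+\gamma)$ and $D_{jk}=\|a_j-a_k\|_2^\beta$. These distances are Euclidean by (8), and they have negative type $2+\gamma$. Here $\alpha=1/2$, and the parallelogram law gives

$$\|v_j\|_2^2=\frac{4^{1-\beta}-1}4\le\frac{1-\beta}2\le\alpha^2\gamma .$$

Apply (10) with $m=\lfloor1/\gamma\rfloor\ge1/(2\gamma)$.

**Part (b).** Take $\theta=n^{-1/(4b-2)}$. Then $\alpha^2=\{1-\kappa_\nu(2\theta)\}/2\ge c\theta^2$. Since $g_\nu(r)\le Cr^{2b-1}$,

$$\|v_j\|_2^2=\int\Big(\frac32+\frac12e^{-4\theta^2/r^2}-2e^{-\theta^2/r^2}\Big)g_\nu(r)\,dr\le C\int_0^\infty\Big(1\wedge\frac{\theta^4}{r^4}\Big)r^{2b-1}dr\le C\theta^{2b}.$$

The constants here depend on $\nu$ and $b$. Because $\theta\sqrt n=\theta^{2-2b}\to\infty$, the hypotheses of (10) hold for $m=\lfloor c\theta\sqrt n\rfloor$ with $c$ small. The resulting bound has order $\theta/\sqrt n=n^{-b/(2b-1)}$.

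In both parts $p\le n$, so the required matrix $X$ exists. ∎

### A.8 Proofs of Theorem 12 and Remark 13

Choose an $\epsilon$-net $a_1,\dots,a_p$ of $\mathbb B$ with $p=\lfloor(2/\epsilon)^d\rfloor$, adding points if necessary. Take $\beta=1$, and let $X_j$ be the value of $\Phi$ at the point mass on $a_j$.

A row $x$ of $X$ satisfies $|x_j-x_k|\le|\zeta^\top(a_j-a_k)|/2$, which gives the tail condition of Proposition 8. Also $\mathbb E(x_jx_k\mid r)=r^2e^{-\|a_j-a_k\|_2^2/r^2}/18$, so

$$\mathbb E(x^\top\delta)^2=\frac{M(\delta)^2}{18\log(1/\epsilon)}.$$

Hence $K\le CsL^3$ and $\tau\le2dL\log^3(n)/n$. The sample size assumption gives $K\tau\le c$. With probability at least $1-3p^{-3}$, inequality (3) therefore holds for all $w,w^*\in\Delta$.

The matrix with rows $\zeta_i$ has operator norm at most $2\sqrt n$, except with probability $e^{-n/8}\le p^{-3}$. On this event, the feature map is 1-Lipschitz from $\mathbb B$ to $\|\cdot\|_n$. Round $P$ and $P^*$ to the net to obtain $w$ and $w^*$. Then

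$$W_1(P,P^*)\le W(w-w^*)+2\epsilon,\qquad T_s(w^*)\le T_s(P^*)+2\epsilon,$$

$$\|X(w-w^*)\|_n\le\|\Phi(P)-\Phi(P^*)\|_n+2\epsilon .$$

Substitution into (3), together with $p\ge\epsilon^{-d}$, proves Theorem 12.

For Remark 13, place points $t_1,\dots,t_s$ on a line at spacing $1/(2s)$, within distance $1/4$ of the center of $\mathbb B$. For $v=(v_1,\dots,v_s)\in\mathbb R^{sd}$ with $\|v\|_2=1/(8s)$, let $P_v$ be uniform on the points $t_j+v_j$. If $n<sd$, the Borsuk–Ulam theorem gives $v$ such that $P_v$ and $P_{-v}$ have equal moments. The point $t_j+v_j$ is at distance at least $2\|v_j\|_2$ from every atom of $P_{-v}$. Thus

$$W_1(P_v,P_{-v})\ge\frac2s\sum_j\|v_j\|_2\ge\frac1{4s^2}.\qquad∎$$

### A.9 Technical Lemmas

Part (I) of the first lemma uses the comparison of trace and Frobenius distances to a low-rank state (Coles et al., 2019). The test function in part (II) is the posterior variance of Gaussian process regression. Low-rank moment matrices are also used to localize positive mixtures by Diakonikolas and Kane (2020).

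**Lemma 14** *In the notation of Section A.1, for every $r>0$,*

$$\text{(I)}\quad\int\Big|\sum_j\delta_j\,\varphi_r(z-a_j)\Big|\,dz\le2\Theta_r,\qquad\qquad\text{(II)}\quad\sum_{j:\ \rho_j\ge2r\sqrt L}w_j\le2\Theta_r+2\epsilon\|\delta\|_1 .$$

**Proof** Let $u_j=\varphi_r(\cdot-a_j)^{1/2}\in L^2(\mathbb R^d)$. These are unit vectors, and

$$\langle u_j,u_k\rangle^2=e^{-\|a_j-a_k\|_2^2/r^2}.$$

On their finite-dimensional span, define $U(v)=\sum_jv_j\,u_j\otimes u_j$ for $v\in\mathbb R^p$. Then $\operatorname{tr}U(\delta)=0$ and $\|U(\delta)\|_F=M_r(\delta)$.

*Part (I).* Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $-U(\delta)$, with orthonormal eigenfunctions $\phi_i$. All these functions are continuous, so we may evaluate the kernel of the operator on the diagonal:

$$-\sum_j\delta_j\,u_j(z)^2=\sum_i\theta_i\,\phi_i(z)^2 .$$

The integral in (I) is therefore at most $\sum_i|\theta_i|=2\sum_i(\theta_i)_+$. The first $s$ terms of the last sum add up to at most $\sqrt s\,M_r(\delta)$.

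Since $w\ge0$, we have $-U(\delta)\preceq U(w^*)$. Hence $\theta_i$ is at most the $i$-th eigenvalue of $U(w^*)$. Let $\Pi$ be the projection onto the span of $\{u_i:i\in S\}$. By Ky Fan's principle,

$$\sum_{i>s}(\theta_i)_+\le\operatorname{tr}\{(I-\Pi)U(w^*)\}\le\sum_jw_j^*\big(1-e^{-\rho_j^2/r^2}\big).$$

The inequality $1-e^{-x}\le1\wedge x$ completes the proof of (I).

*Part (II).* Put

$$H=\sum_{i\in S}u_i\otimes u_i,\qquad Q=H(H+\epsilon I)^{-1},\qquad q_j=1-\langle u_j,Qu_j\rangle\in[0,1].$$

Since $0\preceq Q\preceq I$ and $Q$ has rank at most $s$,

$$q^\top\delta=-\operatorname{tr}\{QU(\delta)\}\le\sqrt s\,M_r(\delta).$$

Write $Q=I-\epsilon(H+\epsilon I)^{-1}$. For $i\in S$ we have $H\succeq u_i\otimes u_i$, and inversion reverses the order, so $Q\succeq u_i\otimes u_i/(1+\epsilon)$. It follows that

$$\widetilde q_j:=(q_j-\epsilon)_+\le1\wedge\rho_j^2/r^2 .$$

In the other direction, $Q\preceq H/\epsilon$. If $\rho_j\ge2r\sqrt L$, then $1-q_j\le se^{-4L}/\epsilon=e^{-3L}\le1/4$, and so $\widetilde q_j\ge1/2$. Finally,

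$$\widetilde q^{\,\top}w\le\widetilde q^{\,\top}w^*+q^\top\delta+\epsilon\|\delta\|_1\le\Theta_r+\epsilon\|\delta\|_1 ,$$

which proves (II). ∎

The second lemma is an optimistic-rate bound of the kind studied by Srebro et al. (2010). Its proof adapts the sampling argument of Schapire et al. (1998).

**Lemma 15** *Let $\mathbb P_n$ be the empirical law of $n$ independent draws from $\mathbb P$, and let $\mathbb E_n$ be its expectation. Let $\Psi$ be a set of at most $p^2$ functions with $\mathbb Ee^{\psi^2}\le2$. With probability at least $1-2p^{-3}$, every $h$ in the convex hull of $\Psi$ satisfies*

$$\mathbb Eh^2\le C\Big\{\mathbb E_nh^2+\frac{\log(p)\log^3n}n\Big\}.$$

**Proof** *Truncation.* Let $B=\sqrt{\log n}$, and let $\bar\psi$ be $\psi$ clipped to $[-B,B]$. When $|\psi|>B$ we have $(\psi-\bar\psi)^2\le\psi^2-B^2$, so $\mathbb Ee^{(\psi-\bar\psi)^2}\le1+2/n$. Consequently $\mathbb E(\psi-\bar\psi)^2\le2/n$. By Markov's inequality, with probability at least $1-p^{-3}$,

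$$\mathbb E_n(\psi-\bar\psi)^2\le\frac{2+5\log p}n\qquad\text{for all }\psi\in\Psi .$$

Both bounds pass to convex combinations. We may therefore assume that all functions in $\Psi$ are bounded by $B$.

*Level sets.* Let $\mathcal T$ be the set of numbers $2^{-k}B$, $k\ge0$, that are at least $n^{-1/2}$. Then $|\mathcal T|\le C\log n$. For $t\in\mathcal T$, let $m_t=\lceil2B^2\log(2n)/t^2\rceil$. There are at most $p^{2m_t}$ averages $g$ of $m_t$ elements of $\Psi$.

For a fixed event $A$, the Chernoff bound gives $\mathbb P(A)\le2\mathbb P_n(A)+8u/n$ with probability at least $1-e^{-u}$. By a union bound, with probability at least $1-p^{-3}$, all $t\in\mathcal T$ and all such averages satisfy

$$\mathbb P(|g|>2t)\le2\,\mathbb P_n(|g|>2t)+Cm_t\log(p)/n .$$

Given $h$, draw the $m_t$ elements independently according to its convex weights. By Hoeffding's inequality, at each fixed point $|g-h|>t$ with probability at most $1/n$. Averaging the last display over $g$ yields

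$$\mathbb P(|h|>3t)\le2\,\mathbb P_n(|h|>t)+Cm_t\log(p)/n .$$

*Summation.* Pointwise,

$$h^2\le\frac{36}n+36\sum_{t\in\mathcal T}t^2\,\mathbf 1\{|h|>3t\},\qquad\sum_{t\in\mathcal T}t^2\,\mathbf 1\{|h|>t\}\le\frac43h^2 .$$

Since $\sum_{t\in\mathcal T}t^2m_t\le C\log^3n$, the lemma follows. ∎
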